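\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\av}[1]{\langle #1 \rangle}

\begin{document}

\title{A Short Proof of Nonlinear Blind Source \\ Separation with Signal Invariants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multicomponent signal $x(t)$ is called separable if some nonlinear change of coordinates splits it into sources whose (state, velocity) pairs are statistically independent. Levin showed that, when a local fourth-order velocity correlation matrix is nondegenerate, separability constrains certain scalar invariants of the signal, the sources are essentially unique, and they can be constructed from the data. This paper gives a short proof of that result for any number of sources of any dimensions. A single moment calculation shows that each row of the matrix $M(x)$ defining the invariants responds to one source only. Each remaining assertion follows in a few lines, and no embedding theorem or family of integral manifolds is needed. Real-valued sources are the components of $\int M\,dx$, and a multidimensional source is obtained from one ordinary differential equation. An analytic example shows that these formulas succeed even when every invariant is constant.
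\end{abstract}

\section{Introduction}

When several unrelated processes drive the same sensors, each sensor reports a mixture of them. Blind source separation (BSS) is the task of undoing the mixture from the recording alone. Let $x(t)$ be a time series with $N$ components. In nonlinear BSS one asks whether
\begin{equation}
x(t)=f[s_1(t),\ldots,s_r(t)]
\end{equation}
for some invertible $f$ and some independent, possibly multidimensional, sources $s_a$, and one seeks these sources if they exist. Independence of the states alone is far too weak to determine them~\cite{HP}. Levin~\cite{JAP,Levin} therefore required that the probability density function (PDF) of states and velocities factorize:
\begin{equation}
\label{factor}
\rho_S(s,\dot s)=\prod_{a=1}^{r}\rho_a(s_a,\dot s_a).
\end{equation}

The main result of~\cite{Levin} solves this problem under a nondegeneracy condition. The local velocity distribution is normalized by a matrix $M(x)$, and the moments of the normalized velocity are scalar invariants. For separable data, the rows of $M$ fall into groups, and the invariants of each group depend on one source. Lists of these invariants serve as candidate coordinates, and a factorization test in those coordinates decides separability. The solution is unique apart from relabeling the sources and reparameterizing each one.

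The proof in~\cite{Levin} has three stages. It derives the transformation law of $M$, including its ambiguity under permutations and reflections. It then builds a second matrix in the source coordinates and verifies the defining conditions by a case analysis of fourth-order indices. Finally, it invokes an embedding theorem~\cite{Sauer} to conclude that the invariants determine the state. That theorem concerns almost every smooth map rather than a prescribed one, so the last stage is a genericity assumption on the data. The simplest subsequent treatment appears to be Levin's own~\cite{L16,L17}. It keeps the first two stages and replaces the third with nested families of integral manifolds. Other identifiability results for time series, such as~\cite{Sprekeler,Schell}, rest on different hypotheses and do not concern these invariants.

The proof given here replaces the first two stages by one observation: a product of centered factors has mean zero if one factor is independent of the rest. This leads to a differential identity for $M$, and integrating that identity replaces the third stage.

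Several ingredients are known. At a fixed $x$, the matrix $M$ is the one used in Cardoso's fourth-order blind identification~\cite{Cardoso}, and the block structure of the fourth-order matrix is familiar in linear independent subspace analysis~\cite{NO}. Lemma~\ref{split} below is a reformulation of Levin's block-diagonal form of $M$, and it is proved here from scratch. Ehsandoust \textit{et al.}~\cite{Ehsandoust} proposed separating the derivatives of scalar sources by local linear BSS and then integrating. Levin~\cite[eq.~(9)]{Inner} rebuilt the whole signal from $M\dot x$ by an integral equation, which is an instance of Cartan's development of a curve. The equation used below is that one with the input from all but one source set to zero.

Section~II states and proves the result in all dimensions at once. Section~III works out an example, and Section~IV compares the proofs. The appendix adds a supplement that the main proof does not use: uniqueness persists when the dimensions of the sources are not known in advance.

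\section{Method}

The plan is to whiten the velocity in two ways, once from the measurements and once source by source, and to compare the results. The comparison gives one identity, from which the constraints, the constructions, and uniqueness are read off.

Let the state space $X$, on which the state PDF is positive, be a connected open subset of $\mathbb{R}^N$. A \textit{source system} is a $C^1$ diffeomorphism $s=(s_1,\ldots,s_r)$, $r\ge2$, from $X$ onto a product $S_1\times\cdots\times S_r$ of connected manifolds of dimensions $d_a\ge1$, such that (\ref{factor}) holds. The range is taken to be a product because that is where a product of densities is positive. The data are \textit{separable} if a source system exists.

Call $z=(z_1,\ldots,z_r)$ a \textit{copy} of $s$ if $z_a=g_a(s_a)$, where each $g_a$ is an embedding (a $C^1$ diffeomorphism onto its image). A copy is again a source system, since $(z_a,\dot z_a)$ is a function of $(s_a,\dot s_a)$. Moreover,
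\begin{itemize}
\item[($*$)] if $z$ embeds $X$ and each $z_a$ depends only on $s_a$, then $z$ is a copy of $s$.
\end{itemize}
To see ($*$), restrict $z$ to a slice on which only $s_a$ varies.

Let $\av{\cdot}$ denote the average conditional on the state. The matrix $M(x)$ and the invariants $I_{kl\ldots}(x)$ of~\cite{Levin} are defined by
\begin{gather}
w=M(x)\,(\dot x-\av{\dot x}),\qquad I_{kl\ldots}(x)=\av{w_kw_l\cdots},\\
\label{M}
\av{ww^T}=\mathbf 1,\qquad \av{|w|^2ww^T}=D(x),
\end{gather}
where $D$ is diagonal. The standing assumptions are those of~\cite{Levin}: the centered velocity moments in use are finite and continuous,\footnote{Conditional moments are defined only almost everywhere, and their continuous versions are always meant. The relations between moments derived below then hold everywhere by continuity.} $M$ has been chosen continuously, and the diagonal entries of $D(x)$ are distinct at every $x$.

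\begin{lemma}
\label{split}
Each source system determines a partition of $\{1,\ldots,N\}$ into groups $A_1,\ldots,A_r$, with $|A_a|=d_a$, such that
\begin{equation}
\label{key}
M_{(a)}(x)\,dx=L_a(s_a)\,ds_a .
\end{equation}
Here $M_{(a)}$ consists of the rows of $M$ indexed by $A_a$, and $L_a$ is continuous and invertible.
\end{lemma}

\begin{IEEEproof}
By (\ref{factor}), given the state, the velocities $\dot s_a$ are independent and the law of $\dot s_a$ depends only on $s_a$. Let $C_a(s_a)$ be its covariance, and put
\[
u_a=C_a^{-1/2}(\dot s_a-\av{\dot s_a}),\qquad u=(u_1,\ldots,u_r).
\]
Then $w=Ou$, where $O=M\,(\partial x/\partial s)\bigoplus_a C_a^{1/2}$ is continuous. Both $u$ and $w$ have unit covariance, so $O$ is orthogonal. Hence
\begin{equation}
\label{blocks}
\begin{split}
O^T(D-N\mathbf 1)\,O&=\sum_a\av{(|u_a|^2-d_a)\,uu^T}\\
&=\bigoplus_a F_a(s_a),
\end{split}
\end{equation}
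where $F_a=\av{(|u_a|^2-d_a)\,u_au_a^T}$. Indeed, the factors $|u_a|^2-d_a$, $u_b$, and $u_c^T$ are centered, and one of them is independent of the other two unless $a=b=c$.

By (\ref{blocks}), each row of $O$ is a unit eigenvector of a block-diagonal matrix with simple eigenvalues. It is therefore supported in a single block $a$, which is the same throughout the connected set $X$. With $s_a$ held fixed, the row varies continuously in the finite set of unit eigenvectors of $F_a(s_a)$, so it does not depend on the other sources. Thus, after reordering its rows, the invertible matrix $O$ equals $\bigoplus_aO_a(s_a)$ with square blocks, and (\ref{key}) holds with $L_a=O_aC_a^{-1/2}$.

If the $S_a$ need several charts, apply this argument on products of connected charts. The groups and the relation (\ref{key}) do not depend on the charts, so they extend over $X$ by connectedness.
\end{IEEEproof}

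The lemma leads to the following BSS procedure. Fix a point $x_0\in X$ and, for each $x$, any $C^1$ path $\gamma:[0,1]\to X$ from $x_0$ to $x$.
\begin{enumerate}
\item Obtain $M$ from the local velocity moments.
\item For each partition $A_1,\ldots,A_r$ of the indices, $r\ge2$, form a candidate $\sigma=(\sigma_1,\ldots,\sigma_r)$ by one of the following rules.
\begin{enumerate}
\item[(a)] Let $\sigma_a$ be a list of invariants whose indices all lie in $A_a$, or a function of such a list, such as coordinates on its set of values. This is the rule of~\cite{Levin}, which uses $(I_{kkk},I_{kkkk},I_{kkkkk})$ when $N=2$.
\item[(b)] If every group is a single index, let
\begin{equation}
\label{integral}
\sigma(x)=\int_0^1M(\gamma)\,\dot\gamma\,dt .
\end{equation}
\item[(c)] Let $P_a$ be the diagonal projector onto the indices in $A_a$, and let $\sigma_a(x)=y(1)$, where
\begin{equation}
\label{ode}
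M(y)\,\dot y=P_aM(\gamma)\,\dot\gamma,\qquad y(0)=x_0 .
\end{equation}
\end{enumerate}
\item Accept the candidate if it is defined on all of $X$, maps $X$ diffeomorphically onto a product of manifolds $\sigma_a(X)$ of dimensions $|A_a|$, and makes the PDF factorize as in (\ref{factor}).
\end{enumerate}

\begin{theorem}
\label{main}
Let $s$ be a source system, and let $A_1,\ldots,A_r$ be its partition.
\begin{enumerate}
\item Every invariant whose indices all lie in $A_a$ is a function of $s_a$ alone.
\item Every source system with the same partition is a copy of $s$. In particular, a system of one-dimensional sources is unique up to permutations and component-wise transformations.
\item For this partition, the candidate $\sigma$ is a copy of $s$
\begin{itemize}
\item under rule (a), if $\sigma$ is an embedding;
\item under rule (b), if the sources are real-valued;
\item under rule (c), if $M$ is locally Lipschitz.
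\end{itemize}
\end{enumerate}
Consequently, in each of these three settings, the data are separable if and only if some candidate is accepted.
\end{theorem}

\begin{IEEEproof}
1) By (\ref{key}), the components of $w$ in $A_a$ form the vector $L_a(s_a)(\dot s_a-\av{\dot s_a})$, whose conditional law depends only on $s_a$.

2) For a second system $s'$, (\ref{key}) gives $ds'_a=(L'_a)^{-1}L_a\,ds_a$. So $s'_a$ is constant on the connected level sets of $s_a$, and ($*$) applies. There is only one partition into single indices.

3) For rule (a), combine part 1 with ($*$).

For rule (b), number the sources so that $A_a=\{a\}$. By (\ref{key}), $\sigma_a$ is a primitive of the continuous nonvanishing function $L_a$ on the interval $S_a$.

For rule (c), let $R_a(x)$ be the state obtained from $x$ by keeping $s_a$ and resetting every other source to its value at $x_0$. The map $(R_1,\ldots,R_r)$ is a copy of $s$, and
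\begin{equation}
\label{freeze}
M(R_a(x))\,\frac{\partial R_a}{\partial x}\,dx=P_aM(x)\,dx ,
\end{equation}
because, by (\ref{key}), both sides equal $L_a(s_a)\,ds_a$ in the rows $A_a$ and vanish in the others. So $y=R_a(\gamma)$ solves (\ref{ode}). It is the only solution, since $M^{-1}$ is locally Lipschitz. Hence $\sigma_a=R_a$.

Finally, a copy of a source system is accepted, and an accepted candidate is a source system by definition.
\end{IEEEproof}

Parts 1 and 2, together with rule (a), are the result of~\cite{Levin}, including its multidimensional version. Part 1 justifies the rejection step there, since it says that the values of any list from group $A_a$ are parameterized by $d_a$ variables. The embedding hypothesis under rule (a) is the property for which~\cite{Levin} appeals to genericity, and Section~III shows that it cannot be omitted for that rule. Rules (b) and (c) need no genericity.

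The Lipschitz condition serves only to make the solution of (\ref{ode}) unique. For merely continuous $M$, the data still determine $R_a(x)$. It is the only point that is joined to $x$ by a path with $P_aM\dot\gamma=0$ and to $x_0$ by a path with $(\mathbf 1-P_a)M\dot\gamma=0$. Indeed, by (\ref{key}), these are exactly the paths that fix $s_a$ and that fix all other sources, respectively. This recovers the description used in~\cite{L17}.

The proof did not use the fact that the $I_{kl\ldots}$ are scalars, but that is also immediate. In any other coordinates, the same random vector $w$ is a linear function of the centered velocity and satisfies (\ref{M}). Any other solution is $Qw$, with $Q$ orthogonal and $QDQ^T$ diagonal. Thus $Q$ is a signed permutation matrix, and it is constant by continuity.

The special case of linear mixing follows from (\ref{key}) as well, because $M_{(a)}$ and $\partial s_a/\partial x$ have the same row space. If $s$ has a copy that is linear in $x$, these row spaces do not depend on $x$. Conversely, suppose that they are constant, and let the rows of $U_a$ be a basis of the $a$th one. Then $U_a\,dx$ is a linear function of $ds_a$, so $U_ax$ depends only on $s_a$. The map $(U_1x,\ldots,U_rx)$ is invertible because $M$ is, and by ($*$) it is a linear copy of $s$.

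\section{Analytic Example: Separating a Signal with Constant Invariants}

Let the hidden state $\xi$ be standard Gaussian in $\mathbb{R}^3$, with velocity
\[
\dot\xi=(v_1,\;e^{-\xi_1}v_2,\;v_3).
\]
The $v_k$ are independent of one another and of $\xi$, with mean zero and unit variance. Take them to be uniform, Gaussian, and Laplacian, so that their fourth moments are $9/5$, $3$, and $6$. The measurements are $x=f(\xi)$ for an arbitrary smooth diffeomorphism $f$. These data are separable, with $s_1=(\xi_1,\xi_2)$ and $s_2=\xi_3$.

Conditions (\ref{M}) hold with $w=v$ and $D=\mathrm{diag}(19/5,\,5,\,8)$, and
\[
M\,dx=(d\xi_1,\;e^{\xi_1}d\xi_2,\;d\xi_3)^T .
\]
Every invariant is a moment of $v$ and is therefore constant. Rule (a) collapses the state space to a point, however many invariants are listed.

For rule (c), take $x_0=f(0)$ and write $\gamma=f(\xi(t))$ and $y=f(\eta(t))$. For the group $\{1,2\}$, (\ref{ode}) becomes
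\[
\dot\eta_1=\dot\xi_1,\qquad e^{\eta_1}\dot\eta_2=e^{\xi_1}\dot\xi_2,\qquad \dot\eta_3=0 .
\]
Thus $\sigma_1=f(\xi_1,\xi_2,0)$, and likewise $\sigma_2=f(0,0,\xi_3)$. Each output is what the sensors would have recorded if the other source had stood still.

There is no separation into three one-dimensional sources, since (\ref{key}) would then make $e^{\xi_1}d\xi_2$ locally exact. Constant invariants satisfy the constraints trivially for every partition, so those constraints alone cannot replace step 3. If $\xi_2$ is deleted from the model, one obtains a two-dimensional signal with constant invariants, for which (\ref{integral}) returns $(\xi_1,\xi_3)$ exactly.

\section{Discussion}

The argument uses the same eigenvector mechanism as~\cite{Levin,L16,L17}, with fewer steps around it. Comparing $w$ with the plainly whitened vector $u$ removes the need to construct $M$ for each subsystem and to transport it between coordinate systems. Subtracting $N\mathbf 1$ in (\ref{blocks}) centers every factor and removes the case analysis of indices. The largest saving is in the reconstruction, which is now verified by substitution into (\ref{integral}) or (\ref{ode}).

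For comparison, \cite{L17} constructs, for each source, an integral manifold through $x_0$ and a transverse integral manifold through each of its points. It parameterizes them by partial differential equations that require the columns of $M^{-1}$ within a group to commute as vector fields~\cite[eqs.~(19), (20)]{L17}. In Section~III, the fields $\partial/\partial\xi_1$ and $e^{-\xi_1}\partial/\partial\xi_2$ do not commute, although the manifolds themselves exist. Equation (\ref{ode}) has no such requirement.

As in the earlier work, the results concern exact PDFs, and no claim is made about estimation error. Some nondegeneracy assumption is also unavoidable. A standard Gaussian PDF in $(s,\dot s)$-space has $D=(N+2)\mathbf 1$, and every rotation of $s$ is then another source system.

\appendix[Uniqueness of multidimensional sources \\ of unknown dimensions]

Following the terminology of the linear theory~\cite{Theis}, call a source \textit{irreducible} if its own PDF is not separable. Repeated splitting of separable data ends with irreducible sources, because the dimensions decrease. This appendix shows that any two systems $s$ and $s'$ of irreducible sources have the same partition. By Theorem~\ref{main}, they are then copies of each other after relabeling.

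Suppose that a group $A_a$ of $s$ meets both a group $B_1$ of $s'$ and its complement $B_2$. Merge the sources of $s'$ so that $s'=(s'_1,s'_2)$ has the partition $B_1,B_2$. Let $R_j$ and $P_j$, $j=1,2$, be the maps and projectors in (\ref{freeze}) for $s'$.

Use $s$ to identify $X$ with $\prod_bS_b$. By (\ref{key}), $M$ then becomes $L=\bigoplus_bL_b$ after its rows are reordered. By (\ref{freeze}), the Jacobian of $R_j$ is
\[
L(R_j(s))^{-1}P_j\,L(s),
\]
which is block diagonal. Hence $R_j$ is a Cartesian product of maps $r_{jb}:S_b\to S_b$, and $r_{jb}$ has constant rank $|A_b\cap B_j|$.

Since $R_j\circ R_j=R_j$, the map $r_{jb}$ fixes every point of its connected image $T_{jb}$. So $T_{jb}\cap U=r_{jb}(U)\cap U$ for every open set $U$, and the constant rank theorem shows that $T_{jb}$ is a submanifold of dimension $|A_b\cap B_j|$.

The map $(R_1,R_2)$ is a diffeomorphism from $X$ onto $R_1(X)\times R_2(X)$, and it is the Cartesian product of the maps
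\[
(r_{1b},r_{2b}):S_b\to T_{1b}\times T_{2b}.
\]
Each of these is therefore a diffeomorphism. For $b=a$, both factors have positive dimension. Moreover, $r_{ja}(s_a)=s_a(R_j(x))$ is a $C^1$ function of $s'_j$, so the two components, taken with their velocities, are independent. This contradicts the irreducibility of $s_a$.

Thus every group of $s$ lies within a group of $s'$. By symmetry, the two partitions coincide.

\end{document}
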